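\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Unif}{\mathrm{Unif}}

\title{A short proof of the validity of geodesic slice sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
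The geodesic slice sampler of Durmus, Gruffaz, Hasenpflug and Rudolf is a Markov chain Monte Carlo method for distributions on complete Riemannian manifolds. We give a short proof of their theorem that it is reversible and converges in total variation distance. A single sequence of independent uniform points on a fixed interval drives both the stepping-out and the shrinkage procedure, and reversibility follows by exchanging two of these points. Convergence follows from an elementary Hilbert space argument. The proof also yields convergence from every starting point of positive density, with no condition on the injectivity radius.
\end{abstract}

\section{Introduction}

When a statistical parameter is a direction, an orthonormal frame or a subspace, its posterior distribution lives on a manifold, and a sampler has to respect this geometry. We consider targets of the form
\begin{equation}\label{eq:target}
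\pi(\d x)=\frac{p(x)}{\int_\M p\,\d\nu}\,\nu(\d x),
\end{equation}
where $\nu$ is the Riemannian measure of a manifold $\M$. For such targets \citet{DGHR} introduced the \emph{geodesic slice sampler}. From the current point $x$ it draws a level below $p(x)$ and a geodesic through $x$. It then looks along the geodesic for a point above that level, using the stepping-out and shrinkage procedures of \citet{Neal03}.

Their main theorem says that the sampler is reversible with respect to $\pi$ and converges to $\pi$ from almost every starting point. Much of the proof is spent on the distributions generated by the two procedures, both of which depend on the starting point. We avoid computing these distributions. The current point and all candidates for the next point are instead realized as terms of one i.i.d.\ sequence. The contributions of this note are the following.
\begin{itemize}
\item We prove reversibility by one application of Liouville's theorem and one transposition of this sequence. No earlier result on slice sampling is used.
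\item We prove convergence directly, without irreducibility, aperiodicity or recurrence theory.
\item We obtain convergence from every $x$ with $p(x)>0$, for all values of the hyperparameters.
\end{itemize}

Sections \ref{sec:line} and \ref{sec:gss} define the sampler and state the theorem, and Section \ref{sec:lit} discusses earlier proofs and the origin of the ideas used here. Appendix \ref{sec:manifolds} lists the three textbook facts from geometry that we need. The whole proof is in Appendix \ref{sec:validity}.

\subsection{General notation}

We write $\mathbb N=\{1,2,\dots\}$, $\Unif(\sA)$ for the uniform distribution on $\sA$, and $d_{\mathrm{tv}}(\eta,\eta')=\sup_\sA|\eta(\sA)-\eta'(\sA)|$. The norm of $L^q(\pi)$ is $\|\cdot\|_q$, and $\pi(f)=\int f\,\d\pi$. A Markov kernel $K$ acts on functions by $Kf(x)=\int f(y)\,K(x,\d y)$. It is \emph{reversible} with respect to $\pi$ if $\int_\sA K(x,\sB)\,\pi(\d x)$ is symmetric in the Borel sets $\sA$ and $\sB$.

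\section{Methodology: Geodesic slice sampling}

\subsection{Slice sampling on $\R$}\label{sec:line}

Fix hyperparameters $w\in(0,\infty)$ and $m\in\mathbb N$. Given an open set $\sS\subseteq\R$ containing the starting point $0$, the following two procedures produce a random point $\theta\in\sS$.
\begin{description}
\item[1. Stepping-out:] Draw $\Upsilon\sim\Unif((0,w))$ and $J\sim\Unif(\{1,\dots,m\})$ independently, and set $\ell=-\Upsilon$, $r=w-\Upsilon$. While $\ell\in\sS$, decrease $\ell$ by $w$, at most $J-1$ times. While $r\in\sS$, increase $r$ by $w$, at most $m-J$ times.
\item[2. Shrinkage:] Join the ends of $(\ell,r]$ to form a circle. Draw a proposal $\theta$ uniformly from the connected component of $0$. If $\theta\in\sS$, return it. Otherwise remove the point $\theta$ from the circle and draw again, from the component of $0$ in what remains.
\end{description}
These are Algorithms 2 and 3 of \citet{DGHR}. There the component of $0$ is stored, modulo $r-\ell$ and up to end points, as $(0,\theta_{\max})\cup[\theta_{\min},r-\ell)$.

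\subsection{Geodesic slice sampling}\label{sec:gss}

The hypotheses are those of \citet{DGHR}.

\begin{assumption}\label{ass:M}
$\M$ is a smooth, connected, complete Riemannian manifold of dimension $d\in\mathbb N$.
\end{assumption}

\begin{assumption}\label{ass:p}
The function $p:\M\to[0,\infty)$ is lower semi-continuous, and $0<\int_\M p\,\d\nu<\infty$.
\end{assumption}

Let $U\M$ be the set of pairs $u=(x,v)$, where $x\in\M$ and $v\in T_x\M$ is a unit vector, and let $\sigma_x$ be the uniform distribution on the unit sphere of $T_x\M$. The pair $u$ determines the geodesic $\gamma_u(\theta)=\Exp_x(\theta v)$, $\theta\in\R$. By Assumption \ref{ass:p} the sets
\[
\W:=\{x\in\M\mid p(x)>0\}\qquad\text{and}\qquad L(u,t):=\{\theta\in\R\mid p(\gamma_u(\theta))>t\},\quad t>0,
\]
are open. A transition from $x\in\W$ has three steps.
\begin{enumerate}
\item Draw $T\sim\Unif((0,p(x)))$ and $V\sim\sigma_x$ independently, and set $u=(x,V)$.
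\item Generate $\theta$ by stepping-out and shrinkage for $\sS=L(u,T)$.
\item Return $\gamma_u(\theta)$.
\end{enumerate}
Denote the law of the output by $K(x,\cdot)$, and put $K(x,\cdot)=\delta_x$ for $x\notin\W$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:M} and \ref{ass:p} hold, and let $w\in(0,\infty)$ and $m\in\mathbb N$. Then $K$ is reversible with respect to the distribution $\pi$ in \eqref{eq:target}. If $\W$ is connected, then
\[
\lim_{n\to\infty}d_{\mathrm{tv}}\big(K^n(x,\cdot),\pi\big)=0\qquad\text{for every }x\in\W.
\]
\end{theorem}

The two assertions are proved in Appendices \ref{sec:rev} and \ref{sec:erg}.

\begin{remark}
Since $\pi(\W)=1$, this contains Theorem 8 of \citet{DGHR}, which asserts convergence for $\pi$-almost all $x$. Their Remark 9 reaches all $x\in\W$ if $mw$ is at most the injectivity radius of $\M$, or if that radius is positive and the algorithm is modified. Theorem \ref{thm:main} needs neither condition.
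\end{remark}

\subsection{Literature review of validity proofs}\label{sec:lit}

The closest earlier proof is that of \citet[Supplementary material B and C]{DGHR}. For reversibility it establishes a change-of-starting-point identity for the stepping-out distribution and a reflection identity for each procedure. It combines these with the reversibility of shrinkage \citep[Theorem 2.10]{HTR}, a lemma of \citet{LR}, and the invariance of the Liouville measure. For convergence it verifies irreducibility and aperiodicity and applies \citet[Theorem 1]{Tierney}. We keep two of its ingredients: the Liouville measure, which also underlies the geodesic walks of \citet{MS} and \citet{GS}, and the idea of bounding $K$ from below through the first proposal.

The reason behind reversibility was given by \citet[Section 4.3]{Neal03} on the line and by \citet[Section 2.3]{MAM} on the circle: a transition can be run backwards with the same grid and the same rejected points. Lemma \ref{lem:swap} is a form of their observation. Placing the current state uniformly in a window appears in \citet{Neal94}, and exchanging it with a selected proposal is familiar from multiple-proposal methods \citep{Tjelmeland}. What appears to be new is the representation in Lemma \ref{lem:iid}. It turns the pairing of forward and backward runs into a transposition of i.i.d.\ variables, for both procedures at once, so that no density has to be tracked.

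Direct convergence proofs for chains with transition densities are given by \citet{AG} and \citet{Forre}. Ours rests on the classical argument that the even powers of a self-adjoint contraction converge strongly. For bounded $p$ and relatively compact $\W$, and under a condition on the hyperparameters, \citet{Hasenpflug} proves uniform ergodicity of $K$. Theorem \ref{thm:main} gives no rate.

\appendix

\section{Manifolds}\label{sec:manifolds}

Let $\phi_s(u)=(\gamma_u(s),\gamma_u'(s))$ be the geodesic flow on $U\M$, and let $\mu(\d x,\d v)=\nu(\d x)\,\sigma_x(\d v)$ be the Liouville measure. Write $B_w(x)$ for the open metric ball of radius $w$. Under Assumption \ref{ass:M} the following holds for all $x\in\M$.
\begin{enumerate}[label=(M\arabic*)]
\item\label{M1} \emph{Liouville's theorem.} Each $\phi_s$ preserves $\mu$ \citep[Sections II.4 and II.5, Exercise II.16]{Sakai}.
\item\label{M2} \emph{Hopf--Rinow.} $\Exp_x$ maps $\{\xi\in T_x\M\mid|\xi|<w\}$ onto $B_w(x)$ \citep[Chapter 6]{Lee}.
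\item\label{M3} \emph{Conjugate points are isolated.} For each unit vector $v\in T_x\M$, the set of $s>0$ at which the differential of $\Exp_x$ at $sv$ is singular is discrete \citep[Theorem 15.1]{Milnor}.
\end{enumerate}
Fact \ref{M3} is often stated as part of the Morse index theorem, but it has a standard elementary proof, which we recall. In a parallel orthonormal frame, the matrix $A(s)=s\,(\d\Exp_x)_{sv}$ solves the Jacobi equation $A''+RA=0$ with $R$ symmetric, $A(0)=0$ and $A'(0)=\mathrm{Id}$. Hence $A^\top A'$ is symmetric. Suppose $A(s_k)e_k=0$ with $s\ne s_k\to s$ and unit vectors $e_k\to e$. Then $A(s)e=0$, so $\langle A(s)e_k,A'(s)e\rangle=0$ by the symmetry, and
\[
0=\Big\langle\frac{A(s_k)-A(s)}{s_k-s}\,e_k,\,A'(s)e\Big\rangle\longrightarrow|A'(s)e|^2 .
\]
Thus the solution $A(\cdot)e$ vanishes identically, which contradicts $A'(0)e=e$.

\section{Validity}\label{sec:validity}

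Scaling $p$ changes neither $\pi$ nor $K$, so we assume $\int_\M p\,\d\nu=1$. Throughout, $Z=(Z_0,Z_1,\dots)$ is a sequence of independent $\Unif((0,mw))$ random variables.

\subsection{Stepping-out and shrinkage procedure}

Let $\sS\subseteq\R$ be open and let $z=(z_0,z_1,\dots)$ be a sequence in $(0,mw]$. Cut $(0,mw]$ at those grid points $w,2w,\dots,(m-1)w$ that lie outside $\sS$, and join the ends of each piece $(\ell,r]$ to form a circle. For $k\ge0$, remove from this disjoint union of circles those of $z_1,\dots,z_k$ that lie outside $\sS$. For $a\in\sS\cap(0,mw]$, let $\sC_k(a)$ be the connected component of $a$ in what remains. Then $\sC_0(a)\supseteq\sC_1(a)\supseteq\cdots$. Define
\[
\tau(\sS,z):=\inf\{n\in\mathbb N\mid z_n\in\sS\cap\sC_{n-1}(z_0)\}\quad\text{if }z_0\in\sS,\qquad\tau(\sS,z):=\infty\quad\text{otherwise}.
\]
The first lemma says that this rule simulates the two procedures.

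\begin{lemma}\label{lem:iid}
Let $\sS\subseteq\R$ be open with $0\in\sS$. Then $\tau=\tau(\sS+Z_0,Z)$ is almost surely finite, and $Z_\tau-Z_0$ has the law of the output of stepping-out and shrinkage for $\sS$.
\end{lemma}

\begin{proof}
Write $Z_0=\Upsilon+(J-1)w$ with $0<\Upsilon<w$ and $J\in\{1,\dots,m\}$. Then $(\Upsilon,J)$ has the law required by stepping-out. Translate both procedures by $Z_0$, so that they start at $Z_0$ and use the set $\sS'=\sS+Z_0$.

Stepping-out now begins with the interval $((J-1)w,Jw)$. Each end point moves outwards until it reaches a grid point outside $\sS'$ or exhausts its steps, which happens exactly at $0$ on the left and at $mw$ on the right. So the circle passed to shrinkage is $\sC_0(Z_0)$.

Condition on $Z_0$. A point $Z_n\notin\sC_{n-1}(Z_0)$ neither triggers $\tau$ nor changes the component of $Z_0$, so it may be skipped. As in rejection sampling, the next point that is not skipped is, given the past, uniform on the current component. It is returned if it lies in $\sS'$ and removed otherwise. This is the shrinkage procedure.

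Finally, some open interval around $Z_0$ lies in $\sS'\cap((J-1)w,Jw)$, and hence in every $\sC_k(Z_0)$. Almost surely some $Z_n$ with $n\ge1$ falls into it, and then $\tau\le n$.
\end{proof}

The second lemma is the deterministic symmetry from which reversibility follows.

\begin{lemma}\label{lem:swap}
If $\tau(\sS,z)=n<\infty$, and $\tilde z$ is obtained from $z$ by exchanging $z_0$ and $z_n$, then $\tau(\sS,\tilde z)=n$.
\end{lemma}

\begin{proof}
For $k<n$ the components $\sC_k(\cdot)$ depend only on $\sS$ and $z_1,\dots,z_{n-1}$, so the exchange does not alter them. Both $z_0$ and $z_n$ lie in $\sS$, and $z_n\in\sC_{n-1}(z_0)$ gives $\sC_k(z_n)=\sC_k(z_0)$ for all $k<n$. Hence $z_1,\dots,z_{n-1}$ face the same tests as before and fail them, while $\tilde z_n=z_0\in\sS\cap\sC_{n-1}(\tilde z_0)$.
\end{proof}

\subsection{Reversibility of the geodesic slice sampler}\label{sec:rev}

\begin{proof}[Proof of reversibility in Theorem \ref{thm:main}]
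Fix Borel sets $\sA,\sB\subseteq\M$. For $n\in\mathbb N$, $u\in U\M$ and $t>0$ put
\[
F_n(u,t,z):=\one\{\tau(L(u,t),z)=n\}\;\one_\sA(\gamma_u(z_0))\;\one_\sB(\gamma_u(z_n)).
\]
This function is Borel, because the first indicator is determined by the order of $z_0,\dots,z_n$ and the grid points, and by which of these finitely many points lie in $L(u,t)$.

Let $u=(x,v)$. From $\gamma_{\phi_{-s}(u)}(\theta)=\gamma_u(\theta-s)$ we get $L(\phi_{-s}(u),t)=L(u,t)+s$, and so
\[
F_n(\phi_{-Z_0}(u),t,Z)=\one\{\tau(L(u,t)+Z_0,Z)=n\}\;\one_\sA(x)\;\one_\sB(\gamma_u(Z_n-Z_0)).
\]
This vanishes unless $0\in L(u,t)$, that is, unless $t<p(x)$. Therefore Lemma \ref{lem:iid} and Tonelli's theorem give
\begin{align*}
\int_\sA K(x,\sB)\,p(x)\,\nu(\d x)
&=\sum_{n\in\mathbb N}\int_0^\infty\E\int_{U\M}F_n(\phi_{-Z_0}(u),t,Z)\,\mu(\d u)\,\d t\\
&=\sum_{n\in\mathbb N}\int_0^\infty\int_{U\M}\E\,F_n(u,t,Z)\,\mu(\d u)\,\d t,
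\end{align*}
where the second equality is \ref{M1}, applied for fixed $Z$. Exchanging $Z_0$ and $Z_n$ preserves the law of $Z$, and by Lemma \ref{lem:swap} it changes $F_n(u,t,Z)$ only by exchanging $\sA$ and $\sB$. So every term is symmetric in $\sA$ and $\sB$.
\end{proof}

\subsection{Ergodicity of the geodesic slice sampler}\label{sec:erg}

We first compare the null sets of $K(x,\cdot)$ with those of $\pi$.

\begin{lemma}\label{lem:null}
Let $x\in\W$ and let $\sA\subseteq\M$ be Borel.
\begin{enumerate}
\item If $\pi(\sA)=0$, then $K(x,\sA)=0$.
\item If $K(x,\sA)=0$, then $\pi(\sA\cap B_w(x))=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $T$ and $V$ as in Section \ref{sec:gss}, independent of $Z$, and set $\xi_n=(Z_n-Z_0)V\in T_x\M$. By polar coordinates, $\xi_n$ has a Lebesgue density for each $n\in\mathbb N$. By Lemma \ref{lem:iid}, $K(x,\cdot)$ is the law of $\Exp_x(\xi_\tau)\in\W$, where $\tau=\tau(L((x,V),T)+Z_0,Z)$.

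\emph{To 1:} By \ref{M3} and polar coordinates, the closed set of critical points of $\Exp_x$ is Lebesgue null. Its complement is covered by countably many open sets on which $\Exp_x$ is a diffeomorphism. Hence preimages of $\nu$-null sets under $\Exp_x$ are Lebesgue null. Since $\nu(\sA\cap\W)=0$,
\[
K(x,\sA)\le\sum_{n\in\mathbb N}\mathbb P\big(\Exp_x(\xi_n)\in\sA\cap\W\big)=0.
\]

\emph{To 2:} On the event $G=\{Z_0<w,\ Z_1<w\}$ we have $Z_1\in\sC_0(Z_0)$, so that $\tau=1$ whenever $T<p(\Exp_x(\xi_1))$. Thus
\[
0=K(x,\sA)\ge\E\Big[\one_G\,\one_\sA(\Exp_x(\xi_1))\,\min\Big\{1,\frac{p(\Exp_x(\xi_1))}{p(x)}\Big\}\Big].
\]
Given $G$, the density of $\xi_1$ is positive on $\{0<|\xi|<w\}$. So $\{\xi\mid|\xi|<w,\ \Exp_x(\xi)\in\sA\cap\W\}$ is Lebesgue null. Its image under $\Exp_x$ is $\sA\cap\W\cap B_w(x)$ by \ref{M2}. This image is $\nu$-null, as $\Exp_x$ is a smooth map between manifolds of equal dimension.
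\end{proof}

By reversibility, $K$ preserves $\pi$ and is self-adjoint on $L^2(\pi)$. By Jensen's inequality it is a contraction on $L^1(\pi)$ and on $L^2(\pi)$.

\begin{lemma}\label{lem:L2}
If $\W$ is connected, then $\|K^{2n}f-\pi(f)\|_2\to0$ for every $f\in L^2(\pi)$.
\end{lemma}

\begin{proof}
The numbers $a_n=\|K^nf\|_2^2$ are non-increasing, so they converge. By self-adjointness,
\[
\|K^{2n}f-K^{2k}f\|_2^2=a_{2n}-2a_{n+k}+a_{2k}\longrightarrow0\qquad(n,k\to\infty).
\]
Hence $K^{2n}f$ converges in $L^2(\pi)$ to some $h$ with $\pi(h)=\pi(f)$, and it remains to show that $h$ is constant. We have
\[
\int_\M\big(K(h^2)-(Kh)^2\big)\,\d\pi=\|h\|_2^2-\|Kh\|_2^2=\lim_{n\to\infty}(a_{2n}-a_{2n+1})=0.
\]
The integrand at $x$ is the variance of $h$ under $K(x,\cdot)$. So for $\pi$-almost every $x\in\W$, the function $h$ equals a constant $c_x$ almost surely under $K(x,\cdot)$. By Lemma \ref{lem:null}.2, it then equals $c_x$ $\pi$-almost everywhere on $\W\cap B_w(x)$.

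Non-empty open subsets of $\W$ have positive $\pi$-measure. Therefore these $x$ are dense in $\W$, the open sets $\W\cap B_w(x)$ cover $\W$, and any two of them that meet have the same constant. As $\W$ is connected, all the constants agree. Passing to a countable subcover shows that $h$ is $\pi$-almost everywhere constant.
\end{proof}

\begin{proof}[Proof of convergence in Theorem \ref{thm:main}]
Let $x\in\W$. By Lemma \ref{lem:null}.1, $K(x,\cdot)$ has a density $g$ with respect to $\pi$. By reversibility, $K^{n+1}(x,\cdot)$ has density $K^ng$, so that
\[
2\,d_{\mathrm{tv}}\big(K^{n+1}(x,\cdot),\pi\big)=\|K^n(g-1)\|_1 ,
\]
which is non-increasing in $n$. For $c>0$ the function $f=\min\{g,c\}$ lies in $L^2(\pi)$, and
\[
\|K^{2n}g-1\|_1\le\|g-f\|_1+\|K^{2n}f-\pi(f)\|_2+|\pi(f)-1| .
\]
The middle term tends to $0$ as $n\to\infty$ by Lemma \ref{lem:L2}. The other two both equal $\|g-f\|_1$, which tends to $0$ as $c\to\infty$.
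\end{proof}

\end{document}
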